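# Exact Gaussian Collocation on Uniform Grids Converges for Almost Every Length-Scale and Diverges for a Generic One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel PDE solver that places one Gaussian at each point of a tensor grid and imposes the equation exactly at those points. It is the zero-tolerance limit of the solver of Xu et al. (2025), and it is also Kansa's square collocation method. For semilinear elliptic equations with entire solutions on a uniform grid in the square, we prove solvability on all fine grids and superexponential convergence for every length-scale outside a set of Hausdorff dimension zero. The exceptional set cannot be removed. For Poisson's equation, the singular length-scales are dense, and there is a band-limited solution for which the method diverges on a residual set of length-scales. The cause is a resonance between the two factors of the Kronecker structure, which we locate explicitly. On Gauss–Lobatto grids the resonance disappears: the method converges for every length-scale and in every dimension, and its Newton systems have a mesh-independent Kronecker preconditioner.

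## 1. Introduction

Kernel methods are a simple and mathematically tractable way to solve nonlinear partial differential equations (PDEs). The solver of Chen et al. (2021) adds derivatives of the kernel to the model space, which guarantees that the PDE can be imposed at the collocation points. Xu et al. (2025) discard those derivatives and keep one kernel translate per point. With a Gaussian kernel on a uniform grid, their matrices become Kronecker products, and the cost falls sharply.

This reduction leaves a basic question open. Can the smaller model still satisfy the equation at the collocation points, and does the result converge? Xu et al. avoid the question by allowing a positive residual tolerance. Their experiments, however, search over penalty weights as large as $10^{20}$, which drives the tolerance toward zero. At zero tolerance the solver is the method of Kansa (1990). Hon and Schaback (2001) showed that its matrix can be singular, and reported that such cases are rare and hard to construct. To our knowledge, convergence with a fixed Gaussian kernel has been neither proved nor disproved, even for Poisson's equation on a uniform grid in a square.

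We settle this question. Our contributions are as follows.

- **Framework:** We construct a norm in which the highly non-normal Gaussian differentiation matrix has a polynomially bounded resolvent, while multiplication by an entire function stays bounded. This lets us treat equations that do not separate.
- **Convergence:** On uniform grids, exact collocation of a semilinear equation converges faster than any exponential for almost every length-scale. For solutions in the reproducing kernel Hilbert space (RKHS), the error on an $(n+1)\times(n+1)$ grid is at most $(C/\sqrt n)^n$.
- **Divergence:** Every sufficiently fine uniform grid has singular length-scales, and together they are dense. For a length-scale that is generic in the sense of Baire, the method diverges on a solution in the RKHS.
- **Computational Method:** Moving the grid lines to the Gauss–Lobatto points preserves the Kronecker structure and gives convergence for every length-scale, including for solutions outside the RKHS.

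## 2. Background

Let $\Omega=(-1,1)^d$ and consider

$$-\Delta u+F(\mathbf x,u,\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$

The kernel is $\kappa(\mathbf x,\mathbf x')=e^{-\theta|\mathbf x-\mathbf x'|^2}$, where $\theta=1/(2\ell^2)$ and $\ell$ is the length-scale. We write $\mathcal U_\theta$ for its RKHS on $\mathbb R^d$. Given nodes $-1=x_0<\dots<x_n=1$, let $\mathcal M=\{x_0,\dots,x_n\}^d$ and $M=(n+1)^d$. The interpolant of nodal values $\boldsymbol\eta$ is

$$I\boldsymbol\eta(\mathbf x)=\kappa(\mathbf x,\mathcal M)\,\kappa(\mathcal M,\mathcal M)^{-1}\boldsymbol\eta .$$

For a function $v$, we write $Iv$ for the interpolant of its nodal values.

Xu et al. minimize the RKHS norm of $I\boldsymbol\eta$ subject to a mean squared residual of at most $\epsilon$. They prove an algebraic rate when $\epsilon$ is a large multiple of a power of the fill distance. We study the constraint with $\epsilon=0$:

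$$u_n=I\boldsymbol\eta,\qquad -\Delta u_n+F(\mathbf x,u_n,\nabla u_n)=0\ \text{ on }\mathcal M\cap\Omega,\qquad u_n=g\ \text{ on }\mathcal M\cap\partial\Omega. \tag{2}$$

For a linear equation, the matrix of (2) in the basis of kernel translates is called the *Kansa matrix*.

## 3. Our Framework

Take the uniform nodes $x_j=-1+jh$ with $h=2/n$. We work with nodal functionals $\psi(v)=\sum_j\psi_jv(x_j)$, and identify $\psi$ with the polynomial

$$\Psi(z)=\sum_{j=0}^n\psi_j\Big(\frac{z+1}2\Big)^j\Big(\frac{z-1}2\Big)^{n-j}.$$

Our norm is

$$\|\psi\|=\|\Psi\|=\sup_{z\in\mathbb C}\frac{|\Psi(z)|}{w(z)^n},\qquad w(z)=\max\Big\{1,\frac{|z+1|}2,\frac{|z-1|}2\Big\}. \tag{3}$$

The set $\{w=1\}$ is a lens that contains the unit disc. Let $\Gamma$ consist of its boundary, the part of the imaginary axis outside it, and $\infty$. By the maximum principle, the supremum in (3) is attained on $\Gamma$. In two variables we use the weight $w(z_1)^nw(z_2)^n$.

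Let $\mathcal X$ be the space of functionals with $\psi_0=\psi_n=0$, or equivalently $\Psi(\pm1)=0$. Let $B$ map interior values $\boldsymbol\eta$, extended by zero, to the interior values of $(I\boldsymbol\eta)''$. Set

$$T=h^2B^\top\ \text{ on }\mathcal X,\qquad A=T\otimes1+1\otimes T .$$

In two dimensions, the collocation matrix of $-\Delta+V$ on interior values is $J_n=-(h^{-2}A-V)^\top$.

**Resonance.** We will show that $T$ acts almost as multiplication by $L(z)^2$, where $L(z)=\log\frac{z+1}{z-1}$. This suggests eigenvalues near the points $s^2$ with $z_s:=\coth(s/2)\in\Gamma$. In the part of the first quadrant with $\operatorname{Im}s<\pi$, these $s$ form the segment $[0,i\pi/3]$ and the curve

$$\mathcal C=\{|1-e^{-s}|=1\}=\{e^{-\operatorname{Re}s}=2\cos(\operatorname{Im}s)\}.$$

The segment carries the true Dirichlet eigenvalues, and the curve is spurious. The curve rises from $i\pi/3$ toward the line $\operatorname{Im}s=\pi/2$ with slope $\cot(\operatorname{Im}s)\in(0,1)$. It meets the diagonal once, at

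$$s_0=\sigma(1+i),\qquad e^{-\sigma}=2\cos\sigma,\qquad \sigma=1.4536\ldots$$

Since $s_0^2$ is purely imaginary, an eigenvalue near $s_0^2$ can cancel one near $\bar s_0^2$ in the Kronecker sum $A$. Whether it does depends on $\theta$.

## 4. Convergence Analysis

**Assumption 4.1.** We use the following conditions.

- *(C1) (Regularity)* $F$ is real and of class $C^2$, and $u^*\in C^2(\overline\Omega)$ solves (1).
- *(C2) (Stability)* The linearization $\mathcal L=-\Delta+\mathbf b\cdot\nabla+V$ of (1) at $u^*$ has trivial kernel in $H^1_0(\Omega)$.
- *(C3) (Analyticity)* $d=2$, $F$ does not depend on $\nabla u$, and $F$ and $u^*$ extend to entire functions.

Every element of $\mathcal U_\theta$ is entire, so (C3) asks less of $u^*$ than the usual hypothesis $u^*\in\mathcal U_\theta$.

**Theorem 4.2 (Convergence for almost every length-scale).** *Assume (C1)–(C3) and use uniform grids. There is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero, depending only on $V$, with the following property. For each $\theta\notin\mathcal E$ and all large $n$, system (2) has an isolated solution $u_n$ with*

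$$\|u_n-u^*\|_{L^\infty(\Omega)}\le C^n\min_{4\le\rho\le\sqrt n}\ \rho^{-n}\max_{|y_1|,|y_2|\le\rho}|u^*(y_1,y_2)|, \tag{4}$$

*where $C$ is independent of $n$. In particular, $\|u_n-u^*\|_{L^\infty}^{1/n}\to0$, and the error is at most $(C'/\sqrt n)^n$ if $u^*\in\mathcal U_\theta$. If the equation is linear, $u_n$ is the only solution.*

**Theorem 4.3 (Divergence for a generic length-scale).** *Consider Poisson's equation with $d=2$ on uniform grids, and let*

$$t_*=\frac{\pi e^\sigma\sin(\sigma-\pi/4)}{2\sin(2\sigma-\pi/4)}=4.88\ldots$$

*(a) There are real numbers $t_n$ such that, in any fixed compact subinterval of $(0,\infty)$, each point of $t_n+t_*\mathbb Z$ is within $o(1)$ of a $\theta$ for which the $n$-th Kansa matrix is singular. Hence every interval in $(0,\infty)$ longer than $t_*$ contains a singular $\theta$ for all large $n$.*

*(b) For every $N$, the values of $\theta$ that are singular for some $n\ge N$ are dense in $(0,\infty)$.*

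*(c) There are a band-limited $u^*\in\bigcap_{\theta>0}\mathcal U_\theta$ and a dense $G_\delta$ subset of $(0,\infty)$ such that, for each $\theta$ in this subset, (2) is uniquely solvable for all $n$ and $\limsup_n\|u_n\|_{L^\infty(\Omega)}=\infty$.*

Thus the set of bad length-scales is as small as possible in dimension and as large as possible in category. The next result shows that the uniform spacing is responsible. Let $E(\mathbf x)=e^{-\theta|\mathbf x|^2}$, and let $\Delta_n$ be the *polynomial* collocation Laplacian with zero boundary values, which is a Kronecker sum.

**Theorem 4.4 (Convergence for every length-scale on Lobatto grids).** *For each $d$ there is a number $r_d$ with the following property. Assume (C1), (C2), and $u^*\in C^r(\overline\Omega)$ with $r>r_d$. Let the $x_j$ be the Legendre–Gauss–Lobatto points. For every $\theta>0$ and all large $n$, system (2) has an isolated solution with*

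$$\|u_n-u^*\|_{C^2(\overline\Omega)}\le Cn^{r_d-r}.$$

*The error is at most $Ce^{-cn}$ if $u^*$ is analytic near $\overline\Omega$. The Jacobian at $u_n$ with respect to the interior values, preconditioned by $-E\Delta_nE^{-1}$, has a condition number bounded independently of $n$ in the energy norm defined in Appendix D.*

The Jacobian can be applied in $O(M^{1+1/d})$ operations. The preconditioner can be inverted at the same cost by fast diagonalization (Lynch et al., 1964). For $d\ge2$, conjugate gradients on the preconditioned normal equations therefore solves this Newton system to relative accuracy $\delta$ in $O(M^{1+1/d}\log(1/\delta))$ operations.

The proofs are in Appendices A–D.

## 5. Related Work

Convergence of solvers with derivative features is studied by Chen et al. (2021), Batlle et al. (2025) and Bacchetta et al. (2026). For kernel translates alone, convergence theorems use oversampling (Schaback, 2007; Cheung et al., 2018) or a positive tolerance (Xu et al., 2025). The square matrix is known to be invertible for suitably selected centers (Ling et al., 2006), and almost surely for random points (Sommariva and Vianello, 2024). These invertibility results give no bound on the inverse. Larsson and Fornberg (2003) document the high accuracy of the square method numerically. Larsson and Sundin (2020) study when it becomes singular for Helmholtz problems, and Platte and Driscoll (2006) study unstable eigenvalues of kernel differentiation matrices.

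The reduction of equispaced Gaussian interpolation to polynomial interpolation is due to Platte and Driscoll (2005). Formula (6) below is of the type used there and by Platte (2011). The Harish-Chandra–Itzykson–Zuber integral was applied to Gaussian interpolation by Bos and De Marchi (2011) and Yarotsky (2013). Appendix D combines their idea with concentration of measure. The polynomial part of that appendix is standard (Canuto et al., 2006), and Li et al. (2026) analyze related preconditioners for polynomial collocation.

We also use the contour formula of Rosenblum (1956) for Sylvester equations and the bordering technique described by Sjöstrand and Zworski (2007). Our dichotomy resembles that of Padé approximation, where convergence in measure (Nuttall, 1970) coexists with divergence for entire functions (Wallin, 1974).

## 6. Benchmark PDEs

We report no numerical experiments. The theorems apply to two benchmarks of Xu et al. after rescaling $[0,1]^2$ to $\overline\Omega$.

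**Nonlinear elliptic PDE.** The equation is $-\Delta u+u^3=f$, and the solution is a trigonometric polynomial. Here $V=3u^{*2}\ge0$, so (C1)–(C3) hold.

**Allen–Cahn equation.** The equation is $\Delta u+u^3-u=f$, and the solution is a trigonometric polynomial with $|u^*|\le2$. Here $V=1-3u^{*2}\ge-11$. The first Dirichlet eigenvalue of the unit square is $2\pi^2>11$, so (C1)–(C3) hold.

**Length-scale search.** On the unit square, the length-scale $\ell$ corresponds to $\theta=1/(8\ell^2)$. The range $\ell\in[0.1,0.2]$ searched for the first benchmark becomes $\theta\in[3.125,12.5]$. By Theorem 4.3, this range contains a singular value for Poisson's equation on every sufficiently fine uniform grid.

## 7. Conclusion

On uniform grids, a Gaussian solver needs neither derivative features nor a residual tolerance at almost every length-scale. No such guarantee can hold at all length-scales, or even on an interval of them. Lobatto grids give a guarantee at every length-scale and keep the Kronecker structure.

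# Appendix

## A. The One-Dimensional Spectrum

In Appendices A–C the grid is uniform and $n$ is large. The parameter $\theta$ ranges over a fixed closed disc $\Theta\subset\mathbb C$ centered at $0$, and the estimates of this appendix are uniform on $\Theta$.

The function $L$ maps $\mathbb C\setminus[-1,1]$ conformally onto the punctured strip $|\operatorname{Im}L|<\pi$, $L\ne0$. Its inverse is $z=\coth(L/2)$, and $dz/(z^2-1)=-dL/2$. Put

$$f_z(x)=\frac{e^{nLx/2}}{(2\sinh(L/2))^n},$$

so that $\Psi(z)=\psi(f_z)$. A hat denotes multiplication by $(2\sinh(L/2))^n$ followed by the substitution $L=h\xi$. Thus $\hat\Psi(\xi)=\psi(e^{\xi x})$ and

$$\|\Psi\|=\sup_{\xi\in\mathbb C}\frac{|\hat\Psi(\xi)|}{\max\{e^{|\operatorname{Re}\xi|},\,|2\sinh(\xi/n)|^n\}}. \tag{5}$$

Define

$$S(x)=\frac{\sinh(\theta hx)}{\theta h},\qquad \omega(x)=\frac{\prod_j(x-x_j)}{h^nn!},\qquad W(x)=e^{-\theta x^2}\,\frac{\prod_jS(x-x_j)}{h^nn!}.$$

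Then $E_n:=W/\omega=E\,(1+O(1/n))$ on bounded sets.

For $\theta>0$, the functions $W(x)/(W'(x_j)S(x-x_j))$ are linear combinations of the $e^{-\theta x^2+2\theta x_ix}$. They are therefore the cardinal functions of $I$. We use them to define $I$ for complex $\theta$. Then $T$ is analytic in $\theta$, and $T(\bar\theta)=\overline{T(\theta)}$. For entire $v$ and $\max(|x|,1)<\rho\le\sqrt n$, the residue theorem gives

$$v(x)-Iv(x)=\frac{W(x)}{2\pi i}\oint_{|y|=\rho}\frac{v(y)\,dy}{W(y)S(y-x)}. \tag{6}$$

**Lemma A.1.** *We have $2^{-n}\max_j|\psi_j|\le\|\psi\|\le\sum_j|\psi_j|$ and $\|x\psi\|\le e\sqrt3\,\|\psi\|$. If $v$ is analytic on $|x|\le5$, then*

$$h^2|\psi((\omega v)'')|\le C\|\psi\|\max_{|x|\le5}|v|.$$

*Proof.* The first claim follows from (5), because the $\psi_j$ are Fourier coefficients of $\hat\Psi$ on the imaginary axis.

The logarithm of the denominator in (5) is $\sqrt3$-Lipschitz. Indeed, where the second term dominates, the gradient has modulus $|z|$ with $z$ in the lens. Multiplication by $x$ differentiates $\hat\Psi$, so Cauchy's estimate with radius $1/\sqrt3$ gives the second claim.

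Since $e\sqrt3<5$, multiplication by $v$ or $v'$ has norm at most $C\max|v|$. We have $\omega'(x_j)=(-1)^{n-j}/\binom nj$ and $\omega''(x_j)=n\omega'(x_j)(H_j-H_{n-j})$, where $H_j$ is the harmonic number. The beta integral and its derivative give

$$\psi(\omega')=\frac{n+1}2\int_{-1}^1\Psi(\tau)\,d\tau,\qquad \psi(\omega'')=n(n+1)\int_{-1}^1\Psi(\tau)\operatorname{artanh}\tau\,d\tau .$$

At the nodes, $(\omega v)''=\omega''v+2\omega'v'$. Apply these two formulas to $v'\psi$ and $v\psi$. ∎

For $\psi\in\mathcal X$, let $Q$ be the polynomial of the functional $\boldsymbol\eta\mapsto h^2\psi((I\boldsymbol\eta)'')$, acting on all $n+1$ nodal values. Deleting its two boundary coefficients gives $T\Psi$. Since $h^2f_z''=L^2f_z$,

$$Q=L^2\Psi-Z,\qquad Z(z)=h^2\psi\big((f_z-If_z)''\big). \tag{7}$$

Write $|v|_R=\max_{|z|\le R}|v|$.

**Lemma A.2.** *There is $R_0\ge12$ such that $|Z(z)|\le C2^{-n}w(z)^n\|\Psi\|$ for $|z|\ge R_0$. Moreover $EZ=Y+Y_1$, where*

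$$Y(z)=4\int_{-1}^1\frac{E(\tau)\Psi(\tau)\operatorname{artanh}\tau}{z-\tau}\,d\tau$$

*and $Y_1$ is entire, with*

$$|Y_1|_R\le C_R\Big(n^{-1/4}\max_{[-1,1]}|\Psi|+n^{-2}\|\Psi\|\Big)\quad\text{for each fixed }R. \tag{8}$$

*Finally, $\|T\|\le C\log^2n$.*

*Proof.* **Step 1.** We show that $f_z/\omega$ is an approximate identity on each large fixed circle $|y|=|z|=\rho$. Summing residues and using the binomial theorem gives $\frac1{2\pi i}\oint f_z/\omega\,dy=1$.

Stirling's formula and the trapezoidal rule give $|\omega(y)|\asymp n^{-1/2}|f_y(y)|$. Since $\frac d{dy}\log f_y(y)=nL(y)/2$,

$$\frac{f_z(y)}{f_y(y)}=\exp\Big(\frac n2\int_z^y(L(z)-L(\tau))\,d\tau\Big).$$

Now $L(\tau)=2/\tau+O(\tau^{-3})$. For $y=ze^{it}$ with $|t|\le\pi$, the exponent therefore has real part $n(\cos t-1+O(t^2/\rho^2))$. For a suitable $R_0$ and all $\rho\ge R_0$, this gives

$$|f_z(y)/\omega(y)|\le C_\rho\sqrt n\,e^{-nt^2/10}. \tag{9}$$

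**Step 2.** By (6),

$$Z(z)=\frac1{2\pi i}\oint_{|y|=\rho}\frac{f_z(y)}{\omega(y)}\,\frac{q(y)}{E_n(y)}\,dy,\qquad q(y)=h^2\psi\Big(\partial_x^2\frac{W(x)}{S(y-x)}\Big).$$

Define $q_0$ in the same way, with $y-x$ in place of $S(y-x)$. It is rational and vanishes at infinity. Lemma A.1 gives $|q_0|\le C\|\Psi\|$ for $|y|\ge6$, and $|q-q_0|\le Cn^{-2}\|\Psi\|$ on $|y|=\rho$.

By (9), $|Z|\le C\|\Psi\|$ on $|z|=R_0$. The maximum principle for $Z/z^n$ and the inequality $|z|\le2w$ give the first claim.

**Step 3.** The functions $Y$ and $L^2E\Psi$ have the same jump across $(-1,1)$, and they grow at most like a power of a logarithm at $\pm1$. By (7), $Y_1=EZ-Y$ is entire.

Take $\rho=\max(2R,R_0)$ and put $\mu=\max_{|z|=\rho}|EZ-q_0|$. Steps 1 and 2 give

$$\mu\le Cn^{-1/2}\max_{|y|=\rho}(|q_0|+|q_0'|)+Cn^{-2}\|\Psi\|.$$

Write $q_0=\sum_{j\ge1}a_j(\rho/y)^j$. Then $|a_j|\le C2^{-j}\|\Psi\|$. The negative Laurent coefficients of $EZ$ are those of $Y$, so also $|a_j|\le\mu+C\max_{[-1,1]}|\Psi|$. Use the second bound for $j\le4\log_2n$ and the first for larger $j$. We obtain

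$$\mu\le Cn^{-1/2}\log^2n\,\Big(\mu+\max_{[-1,1]}|\Psi|\Big)+Cn^{-2}\|\Psi\|,$$

and the term in $\mu$ can be absorbed. Since $Y_1$ is the nonnegative part of the Laurent series of $EZ-q_0$, we have $|Y_1|_R\le2\mu$. This proves (8).

**Step 4.** At points of $\Gamma$ at distance at least $c/n$ from $\pm1$, the bounds above give $|Q|\le C\log^2n\,\|\Psi\|w^n$. Near $\pm1$, Cauchy's estimate gives $|Q'|\le Cn\|Q\|$. For small $c$, the remaining values on $\Gamma$ therefore differ from controlled values by at most $\|Q\|/2$. Hence $\|T\Psi\|\le3\|Q\|\le C\log^2n\,\|\Psi\|$. ∎

The operator $T$ commutes with $z\mapsto-z$. For $k=0,1$, let $\mathcal X_k$ be the invariant subspace on which $z^k\Psi$ is odd. Define

$$\mathcal D=\{\operatorname{Re}\lambda<0,\ |\lambda|<2\sigma^2\}\cup\{\operatorname{Re}\lambda>0,\ |\lambda|>2\sigma^2\}.$$

Let $\Sigma$ be the set of $s$ in the closed first quadrant with $s^2\notin\mathcal D$. It meets the segment $[0,i\pi/3]$ only at $0$. It meets $\mathcal C$ only at $s_0$, where $\mathcal C$ is transversal to both the diagonal and the circle $|s|=|s_0|$.

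Let $\mathcal N$ be a small fixed disc about $s_0$. On it, set

$$\varphi_k(s)=-n\log(1-e^{-s})+2\log\log n+\theta(1-z_s^2)+\log\frac{z_s^k}{2s}. \tag{10}$$

**Lemma A.3.** *There is $s_1>0$ such that the following hold.*

*(a) If $s\in\Sigma$ and $|s|\le s_1$, then $T-s^2$ is invertible and*

$$\frac{|((T-s^2)^{-1}\Phi)(z)|}{w(z)^n}\le\frac{C\|\Phi\|}{\min(|L(z)|,1)^2+|s|^2+h^2}\qquad(z\in\Gamma).$$

*(b) Let $s\in\Sigma\cup\mathcal N$ and $s_1\le|s|\le\log^2n$. If $s\in\mathcal N$, assume that $\operatorname{dist}(\varphi_k(s),2\pi i\mathbb Z)\ge\delta$ for $k=0,1$, with $\delta>0$ fixed. Then*

$$\|(T-s^2)^{-1}\|\le\frac{C_\delta\log^4n}{d(s)+1/n},\qquad d(s)=\min\{1,\operatorname{dist}(s,\mathcal C)\}.$$

*(c) The eigenvalues $s^2$ of $T|_{\mathcal X_k}$ with $s\in\mathcal N$ are simple. They are given by points $s_{k,m}(\theta)$, one near each solution of $\varphi_k=2\pi im$, and these satisfy $\varphi_k(s_{k,m})=2\pi im+o(1)$.*

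Conjugation gives the corresponding statements for $s^2$ in the lower half-plane.

*Proof.* **Step 1 (A representation formula).** Let $\Psi\in\mathcal X_k$ and $(T-s^2)\Psi=\Phi$. Then $Q=T\Psi+\alpha b$, where

$$\alpha=Q(1),\qquad b=\Big(\frac{1+z}2\Big)^n-(-1)^k\Big(\frac{1-z}2\Big)^n.$$

Put $U=E\Psi$ and $G=E(\Phi+\alpha b)+Y_1$. The function $G$ is entire and $z^kG$ is odd. Equation (7) becomes

$$(L^2-s^2)\Psi=\Phi+\alpha b+Z,\qquad\text{or}\qquad (L^2-s^2)U=G+Y. \tag{11}$$

Choose $\beta\in\{3\pi/4,7\pi/8\}$ with $|\operatorname{Im}s-\beta|\ge\pi/16$. Let $\chi=1$ if $\operatorname{Im}s<\beta$, and $\chi=0$ otherwise. The curve $\gamma=\{|\operatorname{Im}L|=\beta\}$ consists of two circular arcs that join $-1$ to $1$ inside the unit disc. Set

$$H=\frac{G}{(z^2-1)(L^2-s^2)}.$$

The function $U/(z^2-1)$ is entire. For $s\ne0$, it differs from $H$ by $O(z^{-3})$ at infinity, by (11). Apply Cauchy's formula on a large circle and shrink the circle to $\gamma$. Arcs of radius $r$ about $\pm1$ contribute $O(\log^{-2}r)$, so

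$$U(z)=\frac{G(z)\,\mathbf 1_{z\text{ outside }\gamma}}{L^2-s^2}+(z^2-1)\left[\frac1{2\pi i}\oint_\gamma\frac{H(\tau)\,d\tau}{\tau-z}+\frac\chi{4s}\Big(\frac{G(z_s)}{z-z_s}-\frac{G(-z_s)}{z+z_s}\Big)\right]. \tag{12}$$

The integral of $\tau^kH$ over a large circle vanishes. The same deformation gives the solvability condition

$$D(G):=\frac1{2\pi i}\oint_\gamma\frac{\tau^kG\,d\tau}{(\tau^2-1)(L^2-s^2)}-\chi\,\frac{z_s^kG(z_s)}{2s}=0. \tag{13}$$

For $s=0$, the difference at infinity is $O(1/z)$, and (12) holds without the residue terms.

We have $\oint_\gamma|H||d\tau|\le C\max_\gamma|G|$. Also $|z^2-1|/|\tau-z|\le C_R$ for $\tau\in\gamma$ whenever $1\le|z|\le R$ or $z\in(-1,1)$. On these two sets, the integral term in (12) is therefore $O(\max_\gamma|G|)$.

**Step 2 (Proof of (a)).** Here $|\arg s|\le\pi/4$. Put $\zeta=s/h$ and $N=\|\Phi\|+2^{-n}\|\Psi\|$. For $|z|\ge R_0$, (11) and Lemma A.2 give

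$$h^2(\xi^2-\zeta^2)\hat\Psi(\xi)=\alpha(e^\xi\pm e^{-\xi})+O(Ne^{|\operatorname{Re}\xi|}).$$

Setting $\xi=\zeta$ gives $|\alpha|\le CN$. When the sign is negative and $|\zeta|\le1$, all terms are odd, and we divide by $\xi$ before setting $\xi=\zeta$.

For imaginary $\xi$, we have $|\xi^2-\zeta^2|\ge c(|\xi|^2+|\zeta|^2)$. When $|\xi|,|\zeta|\le1/2$, we use the maximum principle from $|\xi|=1$ instead. This proves the bound in (a), with $N$ in place of $\|\Phi\|$, on $\Gamma\cap\{|z|\ge R_0\}$.

Let $K=\max_{|z|\le R_0}|\Psi|/w^n$, so that $\|\Psi\|\le K+Cn^2N$. Apply (12) with $s$ replaced by $0$ and $G$ replaced by $G+s^2U$. Together with (8) and the maximum principle in the unit disc, this gives

$$K\le C\big(N+n^{-1/4}K+n^{-2}\|\Psi\|+s_1^2K\big).$$

For small $s_1$ we get $K\le CN$, and then $N\le2\|\Phi\|$. This proves the estimate, and hence invertibility.

**Step 3 (Reduction to $\alpha$).** Let $s\in\Sigma\cup\mathcal N$ with $s_1\le|s|\le\log^2n$. When $\chi=1$, $s$ is bounded and $z_s$ lies in a fixed compact subset of $\mathbb C\setminus[-1,1]$. Fix $R\ge R_0$ so that this subset lies in $|z|\le R/2$, and so that $|L|\le s_1/2$ for $|z|\ge R$.

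Put $N=\|\Phi\|+|\alpha|+|Y_1|_R$. Then $|G|\le CNw^n$ on $|z|\le R$, and (13) gives $\chi|G(\pm z_s)|\le CN$. By (12),

$$\max_{[-1,1]}|\Psi|\le CN,\qquad \frac{|\Psi(z)|}{w(z)^n}\le CN\Big(1+\frac\chi{|z-z_s|}+\frac\chi{|z+z_s|}\Big)\quad(1\le|z|\le R).$$

The points $\pm z_s$ approach $\Gamma$ only for $s\in\mathcal N$, where $|z_s|>1$ and their distance from $\Gamma$ is comparable to $d(s)$. Within $1/n$ of them, use the maximum principle on a circle of radius $2/n$. For $|z|\ge R$, use the first form of (11). We obtain $\|\Psi\|\le CN/(d(s)+1/n)$.

Now (8) gives $|Y_1|_R\le Cn^{-1/4}N$. Therefore

$$\|\Psi\|\le\frac{C(\|\Phi\|+|\alpha|)}{d(s)+1/n},\qquad D(E\Phi)+\alpha D(Eb)=O\big(n^{-1/4}(\|\Phi\|+|\alpha|)\big). \tag{14}$$

**Step 4 (The coefficient of $\alpha$).** By symmetry, the two terms of $b$ contribute equally to the integral in $D(Eb)$. That integral is thus

$$\frac1{2\pi i}\int\frac{a_n(L)\,dL}{L^2-s^2},\qquad a_n=z^kE(z)(1-e^{-L})^{-n},$$

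taken over the positively oriented boundary of the strip $|\operatorname{Im}L|<\beta$. We claim that it equals

$$\frac{e^{-\theta}+o(1)}{\log^2n-s^2}. \tag{15}$$

Put $L=\log n+u$ and $p(u)=(\log^2n-s^2)/(L^2-s^2)$. On the contour, $|p|\le C(1+|u|)^2$. Also $p\to1$ locally uniformly in $u$ and uniformly in $s$, because $|\log n\pm s|\ge c\log n$.

Next, $a_n\to e^{-\theta}\exp(e^{-u})$, and

$$|a_n-e^{-\theta}\mathbf 1_{\operatorname{Re}u>0}|\le Ce^{-|\operatorname{Re}u|}.$$

For $\operatorname{Re}u<0$, this follows from $|1-e^{-L}|\ge1+|\cos\beta|e^{-\operatorname{Re}L}$. By dominated convergence,

$$\frac1{2\pi i}\int\big(a_n-e^{-\theta}\mathbf 1_{\operatorname{Re}u>0}\big)p\,du\ \longrightarrow\ \frac{e^{-\theta}}\pi\int_0^\infty e^{r\cos\beta}\sin(r\sin\beta)\,\frac{dr}r=e^{-\theta}\,\frac{\pi-\beta}\pi.$$

The function $p$ has no pole in the half-strip $\operatorname{Re}u\ge0$. The subtracted term therefore contributes $\frac{e^{-\theta}}{2\pi i}\int_{-i\beta}^{i\beta}p\,du$, which tends to $e^{-\theta}\beta/\pi$. Adding the two limits proves (15).

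**Step 5 (Proof of (b)).** Let $w_s=w(z_s)$ if $\chi=1$, and $w_s=1$ otherwise. Then $|D(E\Phi)|\le Cw_s^n\|\Phi\|$. By (14), it suffices to show that $|D(Eb)|\ge c\,w_s^n/\log^4n$.

Suppose first that $s\notin\mathcal N$. If $\chi=0$, use (15). If $\chi=1$, then $z_s$ stays a fixed distance from $\Gamma$. Inside the lens, $b(z_s)$ is exponentially small and (15) dominates. Outside the lens, $|b(z_s)|\ge w_s^n/2$ is exponentially large and the residue dominates.

For $s\in\mathcal N$, the second term of $b(z_s)$ is exponentially smaller than the first. Hence

$$e^\theta\log^2n\;D(Eb)=1-e^{\varphi_k}+o(1+|e^{\varphi_k}|). \tag{16}$$

The hypothesis gives $|1-e^{\varphi_k}|\ge c_\delta(1+|e^{\varphi_k}|)\ge c_\delta'w_s^n$. This proves (b).

**Step 6 (Proof of (c)).** Let $\Phi_0=(z^2-1)z^{2j+1-k}\in\mathcal X_k$. On $\mathcal N$ we have $|z_s|>1$, while $\gamma$ lies in the unit disc. For a large fixed $j$, the residue dominates in (13), so $|D(E\Phi_0)|\ge c$. Consider the bordered map

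$$\mathcal G(\Psi,\mu)=\big((T-s^2)\Psi-\mu\Phi_0,\ \alpha\big)\quad\text{on }\mathcal X_k\times\mathbb C.$$

If $\mathcal G(\Psi,\mu)=0$, then (14) gives first $\mu=0$ and then $\Psi=0$. So $\mathcal G$ is invertible.

Let $\mu(s)$ be the last component of $\mathcal G^{-1}(0,1)$. By Cramer's rule, $\mu(s)=\det(T|_{\mathcal X_k}-s^2)/\det\mathcal G$. By (14) and (16),

$$-e^\theta\log^2n\;D(E\Phi_0)\,\mu(s)=1-e^{\varphi_k}+o(1+|e^{\varphi_k}|).$$

All of this also holds on a slightly larger disc, on which $\varphi_k$ is conformal. Rouché's theorem gives (c). ∎

## B. Proof of Theorem 4.2

Fix an integer $\rho\ge1$ and take $\Theta=\{|\theta|\le\rho+2\}$.

**Step 1 (Counting resonances).** The definition of $\sigma$ gives

$$1-e^{-s_0}=e^{i(\pi-2\sigma)},\qquad a:=e^{s_0}-1=-e^{\sigma-i\sigma},\qquad a(1-z_{s_0}^2)=4e^{2i\sigma}.$$

Linearize (10) at $s_0$. For $|s_{k,m}-s_0|\le(\log n)/n$, we obtain

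$$n(s_{k,m}-s_0)=4e^{2i\sigma}\theta+a\big[2\log\log n+c_k-in(\pi-2\sigma)-2\pi im\big]+o(1), \tag{17}$$

with constants $c_k$. These eigenvalues are simple in $\mathcal X_k$, so they are analytic in $\theta$.

The eigenvalues of $-T$ near $s_0^2$ are the squares of $s^*_{k,m}(\theta)=i\,\overline{s_{k,m}(\bar\theta)}$. The $s_{k,m}$ lie within $O(\log\log n/n)$ of $\mathcal C$. The $s^*_{k,m}$ lie equally close to the reflection of $\mathcal C$ in the diagonal. These two curves are transversal, so (17) covers every pair at distance $O(1/n)$. It gives

$$n(s_{k,m}-s^*_{k',m'})=4(e^{2i\sigma}-ie^{-2i\sigma})\theta+c_{n,k,k'}-2\pi(iam-\bar am')+o(1). \tag{18}$$

The coefficient of $\theta$ has modulus $8\sin(2\sigma-\pi/4)\ne0$. The numbers $ia$ and $\bar a$ are tangent to the two curves, so they are linearly independent over $\mathbb R$. The zeros of the affine functions in (18) therefore lie on four translates of a fixed lattice. At most $K$ of them, counted with repetition, lie in $\Theta$, where $K$ is independent of $n$.

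Choose $\rho_n\in[\rho,\rho+1]$ so that the circle $|\theta|=\rho_n$ stays a fixed distance from these zeros. On that circle,

$$|s_{k,m}-s^*_{k',m'}|\ge c/n\quad\text{for all indices}. \tag{19}$$

Now $\det A$ is the product of $\lambda+\lambda'$ over ordered pairs of eigenvalues of $T$. If $\lambda+\lambda'=0$, one of the two lies outside $\mathcal D$. By Lemmas A.2 and A.3, the pair then corresponds to a zero of (18). By Rouché's theorem, $\det A$ has at most $2K$ zeros in $|\theta|<\rho_n$, counted with multiplicity.

**Step 2 (Inverting the Kronecker sum).** Let $|\theta|=\rho_n$. Add to $\mathcal D$ discs of radius $c'/n$ about the eigenvalues of $T$ near $\pm s_0^2$, and remove such discs about the eigenvalues of $-T$. By (19), the two families are disjoint for small $c'$. By transversality, only $O(\log n)$ discs change the region.

The new region $\mathcal D_n$ contains the spectrum of $T$ and excludes that of $-T$. Hence

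$$A^{-1}=\frac1{2\pi i}\int_{\partial\mathcal D_n}(\lambda-T)^{-1}\otimes(\lambda+T)^{-1}\,d\lambda .$$

The norm of a tensor product is at most the product of the norms. We bound the parts of the contour separately.

- For $|\lambda|\ge\log^4n$, both resolvents are $O(1/|\lambda|)$ by Lemma A.2.
- On the added arcs, which have total length $O(\log n/n)$, both resolvents are $O(n\log^4n)$.
- On the rest of the contour with $|\lambda|\ge s_1^2$, Lemma A.3(b) applies to both resolvents, with $d(s)\ge c\min(1,|s-s_0|)$.

These parts contribute $O(n\log^9n)$ in norm.

On the remaining segment $i[-s_1^2,s_1^2]$, apply Lemma A.3(a) in each variable. Put $m_j=\min(|L(z_j)|,1)^2+h^2$ and $m=\max(m_1,m_2)$. Then

$$\int_0^\infty\frac{dt}{(m_1+t)(m_2+t)}\le m^{-3/4}\int_0^\infty\frac{dt}{(h^2+t)^{5/4}}=4m^{-3/4}h^{-1/2}.$$

Consequently, on $\Gamma\times\Gamma$,

$$\frac{h^2|(A^{-1}\Phi)(z_1,z_2)|}{w(z_1)^nw(z_2)^n}\le\Big(C(m/h^2)^{-3/4}+o(1)\Big)\|\Phi\|. \tag{20}$$

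**Step 3 (Adding the potential).** The function $V=F_u(\cdot,u^*)$ is entire, so multiplication by $V$ is uniformly bounded by Lemma A.1. Since $\Delta^{-1}V$ is compact, $-\Delta+tV$ has a nontrivial kernel only for a discrete set of $t\in\mathbb C$. By (C2), there is a path from $0$ to $1$ that avoids this set. We claim that

$$\|(h^{-2}A-tV)^{-1}\|\le C\quad\text{for }|\theta|=\rho_n,\ t\text{ on the path, and }n\text{ large}. \tag{21}$$

Suppose not. Then, along a subsequence, $t_n\to t$, $\|\psi_n\|=1$, and $\|(h^{-2}A-t_nV)\psi_n\|\to0$. In particular, $h^{-2}A\psi_n$ is bounded. By (20), the norm of $\psi_n$ is attained at points $\xi\in(i\mathbb R)^2$ that stay bounded.

By (5) and Montel's theorem, a subsequence of $\hat\Psi_n$ converges locally uniformly to an entire function bounded by $e^{|\operatorname{Re}\xi_1|+|\operatorname{Re}\xi_2|}$. The limit is nonzero. By (20), it is $O((1+|\xi|)^{-3/2})$ on $(i\mathbb R)^2$. By the Paley–Wiener theorem, it is the transform of a nonzero $\psi\in L^2(\Omega)$.

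The moments $\psi_n(x_1^ix_2^j)$ converge to those of $\psi$, and they are bounded by $5^{i+j}$. Hence $\psi_n(v)\to\int\psi v$ for every entire $v$.

Let $v$ be a product of one-dimensional Dirichlet eigenfunctions. Each factor vanishes at $\pm1$ and is a combination of two fixed exponentials. So (7) and the bound on $Z$ give $(h^{-2}A\psi_n)(v)=\psi_n(\Delta v)+O(n^22^{-n})$. In the limit,

$$\int_\Omega\psi\,(\Delta-tV)v=0\quad\text{for all such }v.$$

Expanding in eigenfunctions shows that $\psi\in H_0^1(\Omega)$ and $\Delta\psi=tV\psi$. This contradicts the choice of the path, and proves (21).

**Step 4 (The exceptional set).** By (21) and the argument principle, the number of zeros of $\det(h^{-2}A-tV)$ in $|\theta|<\rho_n$ is constant along the path. For $t=1$ there are thus at most $2K$ zeros $\theta_{n,j}$, counted with multiplicity.

By Cramer's rule, $\prod_j(\theta-\theta_{n,j})\,(h^{-2}A-V)^{-1}$ is analytic in the disc. The maximum principle and (21) give

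$$\|(h^{-2}A-V)^{-1}\|\le C\prod_j|\theta-\theta_{n,j}|^{-1}.$$

Let $\mathcal E_\rho$ be the set of $\theta\in(0,\rho)$ that lie within $e^{-n}$ of some $\theta_{n,j}$ for infinitely many $n$. It has Hausdorff dimension zero, because $\sum_nKe^{-\delta n}<\infty$ for every $\delta>0$. So does $\mathcal E=\bigcup_\rho\mathcal E_\rho$.

For positive $\theta\notin\mathcal E$ and large $n$, the inverse is at most $Ce^{2Kn}$. The norm comparison in Lemma A.1 then gives

$$\|J_n^{-1}\|_{\ell^\infty\to\ell^\infty}\le C^n. \tag{22}$$

**Step 5 (The nonlinear system).** Let $\varepsilon_n$ be the minimum in (4). Since $u^*$ is entire, $\varepsilon_n^{1/n}\to0$.

For $|x|\le2$ and $4\le|y|\le\sqrt n$, we have $|W(x)/W(y)|\le C^n|y|^{-n}$. The cardinal functions are at most $C^n$ on $[-1,1]$. Apply (6) in each variable, and use Cauchy's estimate for the derivatives along grid lines. This gives

$$\|Iu^*-u^*\|_{L^\infty(\Omega)}+\max_{\mathcal M}|\Delta(Iu^*-u^*)|\le C^n\varepsilon_n .$$

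Seek $u_n=Iu^*+I\boldsymbol\eta$, with $\boldsymbol\eta$ supported on the interior nodes. The boundary conditions then hold. The interior residual $\mathcal R(\boldsymbol\eta)$ satisfies

$$\|\mathcal R(0)\|_\infty\le C^n\varepsilon_n,\qquad \mathcal R'(\boldsymbol\eta)=J_n+O(\|\boldsymbol\eta\|_\infty).$$

By (22), the map $\boldsymbol\eta\mapsto\boldsymbol\eta-J_n^{-1}\mathcal R(\boldsymbol\eta)$ is a contraction on the ball of radius $2\|J_n^{-1}\|\,\|\mathcal R(0)\|_\infty$ for large $n$. Its fixed point solves (2), has an invertible Jacobian, and satisfies (4). For a linear equation, (22) gives uniqueness.

Finally, $u^*\in\mathcal U_\theta$ implies $|u^*(y)|\le\|u^*\|_{\mathcal U_\theta}e^{2\theta|\operatorname{Im}y|^2}$. Taking the radius $\sqrt n$ in (4) gives the stated rate. ∎

## C. Proof of Theorem 4.3

**Step 1 (Proof of (a)).** The Kansa matrix is singular exactly when $A$ is. For real $\theta$, the matrix $T$ is real. So $A$ is singular whenever $T$ has a purely imaginary eigenvalue, and in particular whenever $s_{0,m}$ lies on the diagonal. By (17),

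$$\begin{aligned}n\operatorname{Im}\big(e^{-i\pi/4}s_{0,m}\big)={}&4\theta\sin(2\sigma-\tfrac\pi4)+2e^\sigma\sin(\sigma+\tfrac\pi4)\log\log n\\&-e^\sigma\sin(\sigma-\tfrac\pi4)\big(n(\pi-2\sigma)+2\pi m\big)+\text{const}+o(1).\end{aligned}$$

Without the $o(1)$ term, the right side vanishes at $\theta=t_n+mt_*$, where

$$t_n=b_0+b_1n+b_2\log\log n,\qquad b_2\ne0.$$

If this value of $\theta$ is bounded, the right side of (17) is $O(\log\log n)$, so (17) is valid. The intermediate value theorem gives a true zero within $o(1)$ of it.

**Step 2 (Proof of (b)).** Given $\delta>0$, the integers $n$ with $\operatorname{dist}(b_1n,t_*\mathbb Z)<\delta$ have bounded gaps. Along them, $b_2\log\log n$ is unbounded and its increments tend to zero. Hence $t_n+t_*\mathbb Z$ comes within $2\delta$ of any given point for arbitrarily large $n$. Now apply (a).

**Step 3 (Proof of (c)).** For fixed $n$, the Kansa determinant is analytic in $\theta$. It is not identically zero, because the matrix tends to the identity as $\theta\to\infty$ once its interior rows are divided by $4\theta$. So there are only countably many singular pairs $(n,\theta_*)$.

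Let $\mathcal B$ be the Hilbert space of real $L^2(\mathbb R^2)$ functions whose Fourier transforms are supported in $[-1,1]^2$. It is contained in every $\mathcal U_\theta$. The $M$ data functionals are $-\Delta u$ at the interior nodes and $u$ at the boundary nodes. They are continuous on $\mathcal B$. They are also linearly independent there, since the Fourier transform of a nonzero compactly supported distribution cannot vanish on an open set.

For each singular pair, the functions $u\in\mathcal B$ whose data lie in the range of the matrix therefore form a proper closed subspace. By Baire's theorem, some $u^*\in\mathcal B$ avoids all of these subspaces.

For this $u^*$ and each singular pair, $\|u_n\|_{L^\infty}\to\infty$ as $\theta\to\theta_*$. Otherwise a subsequence of the coefficient vectors would converge to a solution at $\theta_*$. By (b), the open set

$$\{\theta>0:\ \text{for some }n\ge N,\text{ the matrix is invertible and }\|u_n\|_{L^\infty}>N\}$$

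is dense for every $N$. Intersect these sets over $N$, and remove the countably many singular values. ∎

## D. Proof of Theorem 4.4

Now the $x_j$ are the Lobatto points. Let $\omega=\prod_j(x-x_j)$, let $l_j$ be the Lagrange polynomials, and let $w_j$ be the quadrature weights. Write $(\cdot,\cdot)_n$ and $\|\cdot\|_n$ for the tensor quadrature inner product and its norm. We use these standard facts (Canuto et al., 2006).

- The quadrature is exact through degree $2n-1$.
- For polynomials of degree at most $n$ in each variable, $\|p\|_{L^2}\le\|p\|_n\le3^{d/2}\|p\|_{L^2}$.
- The polynomial $\omega'$ is a multiple of the Legendre polynomial of degree $n$. Hence $\omega''$ vanishes at the interior nodes, and $w_j\omega'(x_j)^2$ is independent of $j$.

**Step 1 (Cardinal functions).** In one dimension, the trial space is $E\cdot\operatorname{span}\{e^{\lambda_jx}\}$, where $\lambda_j=2\theta x_j$. Let $X=\operatorname{diag}(x_j)$ and $H=U\operatorname{diag}(\lambda_j)U^*$, where $U$ is a Haar-distributed unitary matrix. The Harish-Chandra–Itzykson–Zuber formula (see Yarotsky, 2013) states that

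$$\det(e^{\lambda_ix_j})=c_n\prod_{i<j}(\lambda_j-\lambda_i)(x_j-x_i)\ \mathbb E\,e^{\operatorname{tr}XH},$$

where $c_n>0$ depends only on $n$. By Cramer's rule, the cardinal functions of $\operatorname{span}\{e^{\lambda_jx}\}$ are

$$l_j(x)+\frac{\omega(x)}{\omega'(x_j)}\,\varrho_j(x),\qquad \varrho_j(x)=\frac1{\mathbb E\,e^{\operatorname{tr}XH}}\ \mathbb E\Big[\frac{e^{(x-x_j)H_{jj}}-1}{x-x_j}\,e^{\operatorname{tr}XH}\Big].$$

Since $\sum_j\lambda_j=0$, we have $\mathbb EH=0$, and so $\mathbb E\,e^{\operatorname{tr}XH}\ge1$. We also have $\mathbb EH_{jj}^2=\sum_i\lambda_i^2/((n+1)(n+2))=O(1/n)$.

A function $f$ on the unitary group that is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm satisfies $\mathbb E\,e^{f-\mathbb Ef}\le e^{C\Lambda^2/n}$. This follows from the logarithmic Sobolev inequality of Meckes and Meckes (2013). For $f=2\operatorname{tr}XH$ we have $\Lambda=O(\sqrt n)$, so $\mathbb E\,e^{2\operatorname{tr}XH}\le C$. The Cauchy–Schwarz inequality now gives

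$$\|\varrho_j\|_{C^2[-1,1]}\le Cn^{-1/2}. \tag{23}$$

**Step 2 (Comparison with polynomial collocation).** Each interior vector $\boldsymbol\eta$ equals $Ep$ at the nodes, for a unique polynomial $p$ of degree at most $n$ in each variable that vanishes on $\partial\Omega$. The *energy norm* of $\boldsymbol\eta$ is $\|\nabla p\|_n$.

For two such polynomials, put $a_n(p,q)=(E^{-1}\mathcal LI(Ep),q)_n$. Write $E^{-1}\mathcal LE=-\Delta+\tilde{\mathbf b}\cdot\nabla+\tilde V$, which has $C^1$ coefficients. We claim that

$$a_n(p,q)=(\nabla p,\nabla q)_n+(\tilde{\mathbf b}\cdot\nabla p+\tilde Vp,q)_n+O(n^{-1/2})\|p\|_{L^2}\|q\|_{H^1}. \tag{24}$$

On a grid line in direction $i$, Step 1 gives $E^{-1}I(Ep)=p+\omega v$, where $v=\sum_jp(x_j)\varrho_j/\omega'(x_j)$. The term $p$ yields the main part of (24) after an exact integration by parts. At interior nodes, the term $\omega v$ contributes $\omega'G$, where $G=-2v'+\tilde b_iv$. By (23) and the constancy of $w_j\omega'(x_j)^2$,

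$$\|\omega'\|_n\|G\|_{C^1}\le C\sqrt n\,\|p\|_n$$

on that line.

The polynomial $\omega'$ is discretely orthogonal to all polynomials of degree less than $n$. Approximate $G$ uniformly to within $C\|G\|_{C^1}/n$, and $q$ in $L^2$ to within $C\|q\|_{H^1}/n$, by polynomials of degree less than $n/2$. This gives $|(\omega'G,q)_n|\le Cn^{-1/2}\|p\|_n\|q\|_{H^1}$ on the line. Summing over the lines proves (24).

**Step 3 (Stability).** We claim that, for large $n$,

$$c\|\nabla p\|_n\le\sup_{q\ne0}\frac{|a_n(p,q)|}{\|\nabla q\|_n}\le C\|\nabla p\|_n. \tag{25}$$

The upper bound follows from (24). Suppose the lower bound fails along a sequence with $\|\nabla p_n\|_n=1$. A subsequence converges to some $p$, weakly in $H_0^1$ and strongly in $L^2$. Taking $q=p_n$ in (24) gives $1\le C\|p_n\|_{L^2}+o(1)$, so $p\ne0$.

For a fixed polynomial $q$, the quadrature sums in (24) converge to the corresponding integrals. This follows by approximating the coefficients uniformly by polynomials. Hence $\mathcal L(Ep)=0$, contrary to (C2).

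Let $J_n$ be the collocation matrix of $\mathcal L$. Estimate (25) says that $(-E\Delta_nE^{-1})^{-1}J_n$ and its inverse are bounded in the energy norm. By (23), (25) and the polynomial inverse inequalities, there is $\nu=\nu(d)$ such that

$$\|J_n^{-1}\|_{\ell^\infty\to\ell^\infty}+\|I\|_{\ell^\infty\to C^2}\le Cn^\nu. \tag{26}$$

**Step 4 (Consistency).** Interpolate $y\mapsto e^{xy}$ at the $\lambda_j$ by a polynomial in $y$. The error is at most $C^n/n!$ for complex $|x|\le2$ and $|y|\le1$. Differentiate $k\le n/2$ times at $y=0$. This shows that $x^k$ is within $C^nn^{-n/2}$ of $\operatorname{span}\{e^{\lambda_jx}\}$ in $C^2[-1,1]$.

Approximate $u^*/E$ in $C^2(\overline\Omega)$ by a polynomial of degree at most $n/2$ in each variable. The absolute values of its coefficients sum to at most $C^n$. Jackson's theorem and (26) therefore give

$$\delta_n:=\|Iu^*-u^*\|_{C^2}\le Cn^{\nu+2-r}.$$

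If $u^*$ is analytic near $\overline\Omega$, the same argument gives $\delta_n\le Ce^{-cn}$.

**Step 5 (The nonlinear system).** Define $\mathcal R$ as in Step 5 of Appendix B. Then $\|\mathcal R(0)\|_\infty\le C\delta_n$. For $n^\nu\|\boldsymbol\eta\|_\infty\le1$,

$$\|\mathcal R'(\boldsymbol\eta)-J_n\|_{\ell^\infty\to\ell^\infty}\le Cn^\nu\big(\delta_n+n^\nu\|\boldsymbol\eta\|_\infty\big).$$

If $n^{4\nu}\delta_n\to0$, the same contraction gives an isolated solution with $\|u_n-u^*\|_{C^2}\le Cn^{2\nu}\delta_n$.

The Jacobian at this solution differs from $J_n$ by $O(n^{3\nu}\delta_n)$. The norms involved are equivalent up to powers of $n$ that depend only on $d$. For a large enough $r_d$, estimate (25) therefore holds for this Jacobian as well. ∎

## E. Limitation and Discussion

All results concern a fixed length-scale and exact arithmetic, and the thresholds on $n$ are not explicit. For nonlinear equations we construct a solution near $u^*$. We do not exclude other discrete solutions, and we do not prove global convergence of an optimizer.

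On uniform grids, the stability bound (22) is exponential. This is in line with the obstruction to stable equispaced approximation found by Platte et al. (2011), and extended precision may be needed to observe the rate (4). On Lobatto grids, the one-dimensional matrices should be formed in a stable basis, such as that of Fornberg et al. (2011).

Theorem 4.2 is restricted to two dimensions and to nonlinearities without gradients. In higher dimensions the resonances need not be isolated. A gradient term is as large as the eigenvalue spacing, so it cannot be treated as a small perturbation. The exponent $r_d$ in Theorem 4.4 has not been optimized. The Eikonal benchmark of Xu et al., whose solution has corner singularities, and their Burgers benchmark are not covered.
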